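# The Communication Cost of Breaking the Curse of Horizon in Distributed Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study off-policy evaluation when $m$ machines each hold $n$ episodes of length $H$ and may each send one message of $B$ bits. For on-policy data, Ziomek, Wang and Yang (2022) showed that Monte-Carlo averaging is optimal and needs logarithmically many bits per parameter. We determine how far this extends to off-policy data. Suppose that the logging policy takes the target action with probability $p$ and covers the target's state distribution, and that the number $S$ of states per level satisfies $nH^4\le S^{1-\delta}$. For $B\ge3\log S$ and sufficiently many machines, the minimax risk for the value of the target policy is, up to constant factors,

$$\frac1m\left(\min_{1\le k\le H}\Big\{np^k+\frac{(k-1)B}{H\log S}\Big\}\right)^{-1}.$$

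Hence, unless importance sampling already attains the centralised rate, attaining it takes order $np(1-p)H\log S$ bits per machine, although only one number is estimated. For shorter messages and $S\to\infty$, the curse of horizon returns in two steps. Below $2\log S$ bits the risk grows like $p^{-H/2}$. Below $\log S$ bits it grows like $p^{-H}$, and importance sampling is minimax optimal with the exact constant. One broadcast from the server restores the centralised rate with $O(\log(nH/p))$ bits per machine.

## 1 Introduction

Much of the data available for offline reinforcement learning (RL) sits on personal devices. A wearable that suggests physical activity records a few episodes from a very large state space, and it may get only one chance to upload a short message. Its suggestions were usually randomised for exploration, so the policy that produced the log differs from the policy to be evaluated.

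Ziomek, Wang and Yang (2022) introduced a model for such problems, with one round of communication and a bit budget for each machine. For on-policy episodic data they showed that quantised Monte-Carlo estimates are optimal, with a budget nearly linear in the number of estimated parameters. They observed that the usual variance advantage of temporal difference methods can be lost to bias when there is only one round. They proposed off-policy learning as a next step.

Off-policy evaluation is where this advantage matters most. The Monte-Carlo method becomes importance sampling, whose variance is exponential in the horizon. This is the *curse of horizon*. Bootstrapping avoids it by joining pieces of different episodes at common states. In a large state space, however, those episodes lie on different machines. How many bits does it take to join them?

We answer this up to constant factors. Write $\beta=B/\log S$ for the number of state names that fit in a message, and define

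$$N=\min_{1\le k\le H}\Big\{np^k+\frac{(k-1)\beta}{H}\Big\}.\tag{1}$$

We show that one message is worth $N$ on-policy episodes, whereas the machine's whole log is worth $np$.

| Bits per machine | Algorithm | Risk achieved | Lower bound |
|---|---|---|---|
| $\beta\ge3$ | $k$-step bootstrapping or IS | $O(1/(mN))$ | same order |
| $1<\beta<2$ | two-block bootstrapping or IS | $O\big(\frac1m\big(np^H+\min\{1,np^{\lceil H/2\rceil}\}\big)^{-1}\big)$ | same order |
| $0<\beta<1$ | IS | $1/(4mnp^H)$ | same constant |
| $O(\log(nH/p))$, with one broadcast | doubly robust score | $O(1/(mnp))$ | same order |

**Table 1.** Main results for large $m$. IS is importance sampling. The first row assumes $nH^4\le S^{1-\delta}$. The second and third rows hold as $S\to\infty$.

Table 1 collects the results. Our contributions are the following.

- We prove a lower bound for all one-round protocols and match it with no logarithmic gap. Thus the best use of the budget is to forward the endpoints of on-policy stretches, whose length the budget determines, or else to use importance sampling.
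- We show that a message too short to name two states suffers the curse of horizon, even in a fully observed MDP with good coverage.
- We show that one broadcast removes both obstacles, which separates one-round from interactive protocols exponentially.

## 2 Problem Formulations

We consider an episodic MDP with horizon $H\ge2$. The start state $s_0$ and terminal state $s_H$ are fixed, and $s_1,\dots,s_{H-1}\in[S]$. At step $h$ the agent acts in $s_{h-1}$, and $(r_h,s_h)$ is drawn from an unknown kernel that may depend on $h$.

The target policy $\pi$ is deterministic. The logging policy $\mu$ is Markov and takes the action of $\pi$ with probability $p\in(0,1)$ in every state, as with uniform or $\varepsilon$-greedy exploration. Both policies are known. Step $h$ is *on-policy* if it takes the action of $\pi$, and its *flag* $f_h$ is the indicator of this event. The flags are i.i.d. Bernoulli$(p)$ and may be regarded as drawn in advance. Let $d^\pi_h$ and $d^\mu_h$ be the laws of $s_h$ under the two policies.

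**Assumption 1.** Rewards are nonnegative and $\sum_hr_h\le1$ almost surely.

**Assumption 2.** For all $h$ and $s$, $d_h^\pi(s)\le2d_h^\mu(s)$.

The parameter of interest is $J=\mathbb E_\pi\sum_hr_h$. In the notation of Ziomek et al., this is value prediction at level $0$ with one start state and $C=1$. Each of $m$ machines holds $n$ independent episodes generated by $\mu$.

**Definition 1.** The worst-case risk $W$ of a protocol with output $\hat J$ is the supremum of $\mathbb E(\hat J-J)^2$ over all MDPs satisfying Assumptions 1 and 2.

**Definition 2.** In a one-round protocol with budget $B$, each machine computes from its own data a message taking at most $2^B$ values. The server computes $\hat J$ from the messages. Machines may use different encoders and may share randomness with the server. The minimax risk $M$ is the infimum of $W$ over these protocols.

Since $J$ is a scalar, a strong lower bound cannot come from its dimension. We instead hide a two-state chain inside the state space using a random key, which we give to the server but not to the machines. We then show that a message is hardly more useful than the exact names of $O(\beta)$ states. Appendix A develops this method.

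### 2.1 Information Transmitted and Quantisation

Throughout, $\log$ is to base 2. To *round* a reward $g\in[0,1]$ is to replace it by a Bernoulli$(g)$ bit. Our main algorithm sends *records*, each consisting of a block index, two states and a rounded reward. Allowing for an empty symbol, one record costs

$$B_0=\log(2HS^2+1)$$

bits.

## 3 Off-Policy Value Prediction in Episodic MDP

We are interested in machines that see only a small part of the state space.

**Assumption 3.** For a fixed $\delta\in(0,1)$, we have $nH^4\le S^{1-\delta}$, and $S$ exceeds a constant depending only on $\delta$.

In particular $B_0\le3\log S$. We begin with the lower bound.

**Theorem 1.** *Under Assumption 3, let $B\ge\log S$, $m\ge n^2H^2$ and $mnp\ge1$. Then, for a constant $c_\delta>0$ depending only on $\delta$,*

$$M\ge\frac{c_\delta}{mN}.$$

*Proof (sketch).* The full proof is in Appendix B. Each state carries a hidden binary label. On-policy steps preserve the label up to a little noise, other steps erase it, and the final label is the reward. The value depends on the noise level, and the noise is spread over order $H$ steps.

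Naming states in a stretch of fewer than $k$ on-policy steps reveals Fisher information $O((k-1)/H)$. A message can do this for $O(\beta)$ stretches. Longer stretches add only $O(np^k)$ in total. A second instance, with all the noise in the middle step, covers $k>H/4$. ∎

Two algorithms together match this bound. The first is importance sampling with a constant baseline.

> **Algorithm 1 (IS).** Machine $i$ rounds the return of each fully on-policy episode $e$ to a bit $y_e$. It sends the sum $Z_i$ of $2y_e-1$ over these episodes. The server returns $\hat J=\frac12+\frac1{2mnp^H}\sum_iZ_i$.

This uses $\log(2n+1)$ bits. The estimate is unbiased, and each episode's contribution to $Z_i$ has second moment $p^H$. Therefore

$$W\le\frac1{4mnp^H}.\tag{2}$$

The second algorithm lets the server bootstrap every $k$ steps.

> **Algorithm 2 ($k$-step bootstrapping with $q$ records).** Fix $0=t_0<\dots<t_\ell=H$, with $\ell=\lceil H/k\rceil$ and gaps at most $k$. Block $j$ consists of steps $t_{j-1}+1,\dots,t_j$. Let $\rho=\min\{p^k,\,q/(2n\ell)\}$.
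>
> *On each machine:*
> 1. Mark each fully on-policy block of each episode independently, with probability $\rho/p^{t_j-t_{j-1}}$ for block $j$.
> 2. For each marked block form the record $(j,s_{t_{j-1}},y,s_{t_j})$, where $y$ is its rounded total reward.
> 3. Order the records by decreasing $j$, breaking ties by episode number. Send the first $q$.
>
> *At the server:* set $\hat V_\ell=0$. For $j=\ell,\dots,1$, let $\hat V_{j-1}(s)$ be the average of $y+\hat V_j(s')$ over the received records $(j,s,y,s')$, or $0$ if there are none. Return $\hat V_0(s_0)$.

**Theorem 2.** *Under Assumption 3, let $B\ge B_0$ and $mN\ge S^3$. Then either Algorithm 1, or Algorithm 2 with $q=\lfloor B/B_0\rfloor$ and a suitable $k$, achieves $W=O(1/(mN))$ with a universal constant. The choice depends only on $n,H,p,S,B$.*

*Proof (sketch).* The full proof is in Appendix C. The server receives order $mn\rho$ records per block. By the law of total variance, its risk is $O(1/(mn\rho))$ however many blocks there are. Choosing $k$ to balance $np^k$ against $k\beta/H$ gives the claim. ∎

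**Corollary 1.** *Under the conditions of Theorem 2, $M=\Theta_\delta(1/(mN))$, and the centralised minimax risk is $\Theta(1/(mnp))$. The two have the same order if and only if*

$$p^{H-1}=\Omega(1)\qquad\text{or}\qquad B=\Omega\big(np(1-p)H\log S\big).$$

*Proof.* Since $N\le np$, the conditions of Theorem 2 imply those of Theorem 1. The centralised rate follows from Theorem 2 with large $B$ and from the case $k=1$ in Appendix B.

If $p^{H-1}=\Omega(1)$, then $N\ge np^H=\Omega(np)$. If $\beta\ge c\,np(1-p)H$ with $c\le1$, then $p^{k-1}\ge1-(k-1)(1-p)$ gives $N\ge cnp$.

Conversely, suppose $N\ge np/\alpha$ and $p^{H-1}\le1/(2\alpha)$ for some $\alpha\ge1$. The least $k$ with $p^{k-1}\le1/(2\alpha)$ satisfies $k\le H$ and $k-1\le(1+\ln2\alpha)/(1-p)$. Using this $k$ in (1) gives

$$\beta\ge\frac{np(1-p)H}{2\alpha(1+\ln2\alpha)}.\qquad∎$$

Monte-Carlo averaging therefore remains centrally optimal while $p^{H-1}$ is bounded below. Beyond that point, a machine must pay order $\log S$ bits for each time its log departs from the target policy. For $p=1/2$, this is a constant fraction of the cost of listing every state it has seen.

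## 4 Off-Policy Value Prediction with Short Messages

Once a message can hold one record, $N\ge\min\{np,1/H\}$ and the risk is at most linear in the horizon. We now show that the two states in a record are both needed.

**Theorem 3.** *Fix $n,H,p$ and $\beta$. Let $B=\beta\log S$, $m\ge S^3$ and $S\to\infty$.*

*(a) If $0<\beta<1$, then*

$$mM\to\frac1{4np^H}.$$

*(b) If $1<\beta<2$, then for all large $S$, with universal constants,*

$$mM=\Theta\left(\frac1{np^H+\min\{1,np^{\lceil H/2\rceil}\}}\right).$$

*Proof (sketch).* The full proof is in Appendix D. We place the parameter in the middle step. To learn from that step, the server needs the hidden label on both sides. A label becomes available if the message names a state on that side, or if the episode is on-policy all the way to the corresponding end. With no names, all $H$ steps must be on-policy. With one name, about half must be. ∎

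For $n=1$ and $p=1/2$, the scaled risk $mM$ thus falls from order $2^H$ to order $2^{H/2}$ at $\log S$ bits, and to $O(H)$ at $2\log S$ bits. In case (a), the Markov property and Assumption 2 give no improvement over (2), not even in the constant.

## 5 Off-Policy Value Prediction with One Broadcast

Suppose now that half of the machines speak first, the server broadcasts, and the other half then speak. Each machine still sends one message. We do not charge for the broadcast.

**Theorem 4.** *For all $n,H,p,S$ there is such a protocol, with messages of $O(\log(nH/p))$ bits, that satisfies*

$$\limsup_{m\to\infty}\,mW\le\frac6{np}.$$

*Proof (sketch).* The full proof is in Appendix E. One-bit messages from the first group give the server a rough model. It broadcasts that model's value function and density ratios. The second group averages the doubly robust score of Kallus and Uehara (2020). ∎

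For $p=1/2$, the broadcast reduces the required budget from order $nH\log S$ to $O(\log(nH))$. In the regime of Theorem 3(a), it reduces the risk by a factor of order $p^{-(H-1)}$.

## 6 Discussions

We have determined the one-round minimax risk of off-policy evaluation in large state spaces. Ziomek et al. (2022) identified a weakness of one distributed temporal difference algorithm. Our lower bounds show that, with off-policy data, every one-round algorithm must pay for the benefit of bootstrapping. To our knowledge, these are the first matching bounds for the trade-off between bits, horizon and risk in this problem.

The lower bounds of Ziomek et al. follow Zhang et al. (2013). Like those of Barnes et al. (2020), they yield budgets that grow with the dimension of the estimated parameter, which here is one. Salgia and Chi (2024) prove horizon-dependent bit lower bounds, but for a class of federated Q-learning algorithms. Liu and Olshevsky (2023) analyse one-shot averaging of on-policy TD. A recent preprint (arXiv:2612.27533) studies the estimation of value differences from single reward observations carrying finite tags. Separations between interactive and non-interactive protocols are known for other tasks (Dagan and Feldman, 2020; Acharya et al., 2022).

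In centralised evaluation, importance sampling goes back to Precup et al. (2000). Liu et al. (2018), Xie et al. (2019), Yin and Wang (2020) and Kallus and Uehara (2020) showed how to avoid its exponential variance. Known exponential lower bounds exploit a lack of state coverage, as in tree-structured MDPs (Jiang and Li, 2016), or history dependence (Jajoo, 2026). Our instances have neither feature. The closest earlier protocol is the data-splitting estimator of Yin and Wang, which averages local estimates. It requires each fold to cover all state-action pairs, the opposite of Assumption 3.

Two of our tools are adapted from other work. Lemma 3 is a variant of the density-restoring partition of Göös, Pitassi and Watson (2017), which is related to presampling in cryptography (Coretti et al., 2018). The auxiliary estimator in Lemma 5 follows the fictitious estimators of Xie et al. and of Yin and Wang.

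Several questions remain. We do not treat machines that violate Assumption 3, and we have not optimised the condition $mN\ge S^3$. Below $B_0$ bits our bounds match only as $S\to\infty$, and we do not describe the transitions at $\beta=1$ and $\beta=2$. It is also open how short the broadcast in Theorem 4 can be.

## References

- J. Acharya, C. Canonne, Z. Sun and H. Tyagi. The role of interactivity in structured estimation. COLT, 2022.
- L. Barnes, Y. Han and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. JMLR, 2020.
- S. Coretti, Y. Dodis, S. Guo and J. Steinberger. Random oracles and non-uniformity. EUROCRYPT, 2018.
- Y. Dagan and V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. STOC, 2020.
- R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli, 1995.
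- M. Göös, T. Pitassi and T. Watson. Query-to-communication lifting for BPP. FOCS, 2017.
- P. Jajoo. Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135, 2026.
- N. Jiang and L. Li. Doubly robust off-policy value evaluation for reinforcement learning. ICML, 2016.
- N. Kallus and M. Uehara. Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. JMLR, 2020.
- Q. Liu, L. Li, Z. Tang and D. Zhou. Breaking the curse of horizon: infinite-horizon off-policy estimation. NeurIPS, 2018.
- R. Liu and A. Olshevsky. Distributed TD(0) with almost no communication. arXiv:2305.16246, 2023.
- A. Maurer. A bound on the deviation probability for sums of non-negative random variables. J. Inequal. Pure Appl. Math., 2003.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- D. Precup, R. Sutton and S. Singh. Eligibility traces for off-policy policy evaluation. ICML, 2000.
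- S. Salgia and Y. Chi. The sample-communication complexity trade-off in federated Q-learning. arXiv:2408.16981, 2024.
- T. Xie, Y. Ma and Y.-X. Wang. Towards optimal off-policy evaluation for reinforcement learning with marginalized importance sampling. NeurIPS, 2019.
- M. Yin and Y.-X. Wang. Asymptotically efficient off-policy evaluation for tabular reinforcement learning. AISTATS, 2020.
- Y. Zhang, J. Duchi, M. Jordan and M. Wainwright. Information-theoretic lower bounds for distributed statistical estimation with communication constraints. NeurIPS, 2013.
- J. Ziomek, J. Wang and Y. Yang. Settling the communication complexity for distributed offline reinforcement learning. arXiv:2202.04862, 2022.
- The information cost of finite-alphabet policy evaluation. arXiv:2612.27533, 2026.

## Appendix A. General methods for deriving lower bounds

### A.1 Hard instances and Fisher information

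Let $U=\lfloor S/2\rfloor$. At each level $1\le h<H$ we use $2U$ states $(u,x)$, with an *address* $u\in[U]$ and a sign $x\in\{\pm1\}$. A *key* is a table of signs $w=(w_h(u))$. The *label* of $(u,x)$ at level $h$ is $xw_h(u)$. The start state has label $L_0=1$.

If step $h$ is on-policy, the next label is $L_h=L_{h-1}\xi_h$, where $\xi_h$ is an independent sign with mean $\lambda_h$. Otherwise $L_h$ is a fresh uniform sign. For $h<H$, the next state is $(u,L_hw_h(u))$ with $u$ uniform. The only reward is $r_H=(1+L_H)/2$, so

$$J=\tfrac12\Big(1+\prod_h\lambda_h\Big).$$

If $L_h$ has mean $a$ under $\pi$, it has mean $p^ha$ under $\mu$. Since $1\pm a\le2(1\pm p^ha)$, Assumption 2 holds. Assumption 1 is immediate.

We use two families with a parameter $\theta$. Each has a *window* of $D$ steps, and $\lambda_h=1$ outside the window.

- **Single break.** The window is the step $b=\lceil H/2\rceil$, and $\lambda_b=\theta$. Put $\sigma(\xi)=\xi$.
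- **Spread noise.** For a given $2\le k\le H/4$, the window is $\{k,\dots,H-k+1\}$, so $D\ge H/2$. In the window $\lambda_h=1-\frac{1-\theta}{2D}$. Put $\sigma(-1)=-1$ and $\sigma(1)=\frac1{4D-1}$.

In both families, within the window,

$$\mathbb P_\theta(\xi)=\mathbb P_0(\xi)(1+\theta\sigma(\xi)),\qquad|\sigma|\le1,\qquad\mathbb E_0\sigma=0,\qquad\mathbb E_0\sigma^2\le1/D.$$

Also $J(\theta)-J(0)\ge\theta/8$ for $\theta\in[0,1]$. For spread noise this follows from $J'(\theta)=\frac14(1-\frac{1-\theta}{2D})^{D-1}\ge\frac18$.

A step of an episode is *active* if it is on-policy and lies in the window. For a fixed key, the data of one machine have likelihood ratio $\prod_{\text{active}}(1+\theta\sigma)$ with respect to $\theta=0$. Let $\Sigma=\sum_{\text{active}}\sigma$ and

$$I=\max_Y\ \mathbb E\big[\mathbb E[\Sigma\mid Y,w]^2\big].$$

The maximum is over deterministic $B$-bit functions $Y$ of one machine's data. Here and in the rest of the lower bound proofs, expectations are at $\theta=0$ with a uniformly random key.

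**Lemma 1.** *For either family, $M\ge c\min\{1/(mI),\,1/(n\sqrt m)\}$ for a universal $c>0$. For the single break, with $n$ fixed and $m\to\infty$, we also have $mM\ge1/(4I+o(1))$.*

*Proof.* Reveal the key and all the protocol's randomness to the server. The encoders are then deterministic, and the messages are independent given $w$.

Given the flags, the variables $\sigma$ on one machine are independent and centred, with total variance at most $n$. For $n\theta^2\le1$, the likelihood ratio is therefore $1+\theta\Sigma$ plus a remainder with second moment at most $e^{n\theta^2}-1-n\theta^2\le n^2\theta^4$. The likelihood ratio of a message is the conditional expectation of this ratio.

Bounding KL divergence by $\chi^2$ divergence for each machine, the laws of the server's view under $\theta$ and $0$ have

$$\mathrm{KL}\le2m(\theta^2I+n^2\theta^4).$$

Take $\theta^2=\min\{1/(8mI),1/(3n\sqrt m)\}$, so that $\mathrm{KL}\le1/2$. Pinsker's inequality and Le Cam's two-point bound give $M\ge(\theta/8)^2/16$.

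For the second claim we use the van Trees inequality (Gill and Levit, 1995). With the squared-cosine prior on $[-\tau,\tau]$, it bounds the Bayes risk for $\theta$ below by $1/(\mathcal I+10/\tau^2)$, where $\mathcal I$ is the prior average of the Fisher information. For the single break, the likelihood ratio is $1+O_n(|\theta|)$ and its derivative is $\Sigma+O_n(|\theta|)$, uniformly in the data. So each message has Fisher information at most $I+O_n(|\theta|)$, averaged over $w$. Take $\tau=m^{-1/4}$ and use $J=(1+\theta)/2$. ∎

### A.2 The graph of one machine's data

A *cell* is a pair $(e,h)$ of an episode $e\in[n]$ and a level $0\le h\le H$. Each cell has a label. We form a multigraph as follows.

- Cells at the same level $1\le h<H$ with the same address form one *inner vertex*. Each cell at level $0$ or $H$ is its own *boundary vertex*.
- The *ends* of step $h$ of episode $e$ are the vertices containing $(e,h-1)$ and $(e,h)$.
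- The edges, called *links*, are the on-policy steps. In the single-break family, step $b$ is never a link.

A *run* is a maximal sequence of cells of one episode joined by that episode's links. Each connected component is a union of runs. A component is *grounded* if it contains a boundary vertex.

Let $\Gamma$ record the flags and the partition of cells into vertices. At $\theta=0$, every step that is not a link draws a fresh uniform label. Hence, given $\Gamma$, different runs have independent labels. Negating all labels in a run that avoids level $0$ preserves their law.

Put $\eta=nH/U$. For an integer $\kappa\ge1$, let $\mathcal E$ be the event that every component has at most $\kappa$ runs.

**Lemma 2.** *Let $\eta\le1/2$.*

*(a) The cell $(e,h)$ is connected to level $0$ with probability at most $p^h/(1-\eta)$, and to level $H$ with probability at most $p^{H-h}/(1-\eta)$. The probability that two given cells have such connections and lie in different components is at most the product of their bounds.*

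*(b) The expected number of cycles is at most $2\eta^2$.*

*(c) $\mathbb P(\mathcal E^c)\le nH(\kappa\eta)^\kappa$.*

*Proof.* (a) A simple path from $(e,h)$ to level $0$ follows episodes and switches between them at shared vertices. A path with $j$ switches is specified by $j$ pairs (level, new episode), so there are at most $(nH)^j$ candidates. The switches involve disjoint pairs of cells, and the path uses at least $h$ distinct steps. A candidate is thus present with probability at most $U^{-j}p^h$. Sum over $j\ge0$. Level $H$ is symmetric. Paths in different components use disjoint cells and steps, so their probabilities multiply.

(b) A cycle has $j\ge2$ switches and is specified in the same way. Sum $\eta^j$ over $j\ge2$.

(c) Condition on the flags. A component with more than $\kappa$ runs contains a sequence of $\kappa+1$ runs in which each run after the first shares a vertex with an earlier one. There are at most $nH$ choices for the first run. Each later run is specified by an earlier inner cell and an episode, in at most $\kappa Hn$ ways. The required coincidence of addresses has conditional probability $1/U$. ∎

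For an inner vertex $v$, let $X_v=(u_v,x_v)$ and $L_v$ be the state and label of its lowest-numbered cell. The *relative sign* of another cell in $v$ is its label times $L_v$. This also equals its sign times $x_v$.

Let $G$ consist of $\Gamma$, all relative signs, and all labels and states in grounded components. Let $X$ list the $X_v$ over the non-grounded vertices. Then $(G,X)$ determines the machine's states, rewards and flags. Any further choice of action can be simulated from these, so we may treat $Y$ as a function of $(G,X)$. We use two facts.

**(F1)** Given $G$, the labels in different non-grounded components are independent, and negating all labels in one such component preserves their law. This follows from the corresponding facts for runs, since negating a component leaves its relative signs unchanged.

**(F2)** Given $G$, the list $X$ is independent of the labels. It is uniform on the set $\Omega$ of assignments in which all vertices of each level, including the grounded ones, have distinct addresses. Indeed, addresses are uniform and independent of labels, and $x_v=L_vw(u_v)$ uses a different key entry for each $v$. Here and below we omit the level from $w$.

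### A.3 Decomposition of a message

Fix $K$ with

$$10\kappa nH^2\le K<U/8,\tag{3}$$

and let $\Lambda=U/(8K)>1$. Fix a value of $G$, and let $\nu$ be the uniform measure on $\Omega$.

**Lemma 3.** *The partition of $\Omega$ by the value of $Y$ has a refinement in which each part $R$ carries a set $O_R$ of non-grounded components, called opened, such that:*

1. *$X$ is constant over $R$ on the opened components.*
2. *Call a vertex free if its component is neither grounded nor opened. For every set $T$ of free vertices and every address vector $a$, $\nu(u_T=a\mid R)\le K^{-|T|}$.*
3. *$\sum_R\nu(R)\Lambda^{|O_R|/2}\le2^{B/2}$.*

*Proof.* Let $\bar R\supseteq R$ be the set of all assignments that agree with $R$ on its opened components. Among the finitely many refinements and choices of $O_R$ with property 1, choose one minimising

$$\Psi=\sum_R\sqrt{\nu(R)\,\nu(\bar R)\,\Lambda^{|O_R|}}.$$

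The original partition, with nothing opened, has $\Psi\le2^{B/2}$ by Cauchy–Schwarz. Since $\nu(\bar R)\ge\nu(R)$, property 3 follows.

Suppose property 2 fails, so that $\alpha=\nu(u_T=a\mid R)>K^{-|T|}$ for some nonempty $T$. Keep $R\cap\{u_T\ne a\}$ as one part, with the same opened set. Split $R\cap\{u_T=a\}$ into parts $R_z$ according to the values $z$ of $X$ on the components meeting $T$. Open those components, of which there are at most $|T|$.

The sets $\bar R_z$ are disjoint subsets of $\bar R\cap\{u_T=a\}$. Each level has at most $n\le U/2$ vertices, so this set has measure at most $(2/U)^{|T|}\nu(\bar R)$. By Cauchy–Schwarz, the contribution of $R$ to $\Psi$ is multiplied by at most

$$\sqrt{1-\alpha}+\sqrt{\alpha(4K)^{-|T|}}<\Big(1-\frac\alpha2\Big)+\frac\alpha2=1.$$

This contradicts minimality. ∎

From now on $R$ is the part containing $X$, and $O=O_R$. Property 3, with Jensen's and Markov's inequalities, gives

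$$\mathbb E|O|\le\frac B{\log\Lambda},\qquad\mathbb P(|O|\ge j)\le\big(2^B/\Lambda^j\big)^{1/2}.\tag{4}$$

### A.4 Bound on the information in free components

Let $\mathcal F$ be generated by $G$, $R$ and the labels in opened components. Let $n_1$ count the active steps with exactly one free end.

**Lemma 4.** *Under (3),*

$$\mathbb E\big[\mathbb E[\Sigma\mid Y,w]^2\big]\le\mathbb E\big[1_{\mathcal E}\,\mathbb E[\Sigma\mid\mathcal F]^2\big]+\frac{100\kappa^2H^2}K\,\mathbb E[1_{\mathcal E}n_1^2]+\mathrm{err},$$

*where*

$$\mathrm{err}=\frac{100\kappa^4n^2H^6}{K^2}+2n^2H^2\,2^{-K/(5\kappa nH^2)}+(nH)^3(\kappa\eta)^\kappa.$$

*Proof.* The message is $\mathcal F$-measurable, so it suffices to bound $\mathbb E[\mathbb E[\Sigma\mid\mathcal F,w]^2]$. Since $|\Sigma|\le nH$, Lemma 2(c) bounds the contribution of $\mathcal E^c$ by the last term of err.

Condition on an outcome of $\mathcal F$ in $\mathcal E$, and put $\tilde\Sigma=\Sigma-\mathbb E[\Sigma\mid\mathcal F]$. By orthogonality, it remains to bound the conditional second moment of $\mathbb E[\tilde\Sigma\mid\mathcal F,w]$.

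*The posterior.* The key entries at grounded and opened vertices are now fixed. Let $w$ denote the remaining entries, and take norms with respect to the uniform measure on them. By (F2), $X$ is uniform on $R$ and independent of the free labels, which still satisfy (F1). Given $X$ and the labels, $w$ has density $\prod_{v\text{ free}}(1+L_vx_vw(u_v))$.

For a set $T$ of free vertices, put

$$L_T=\prod_{v\in T}L_v,\qquad g_T(w)=\mathbb E_{X\sim R}\prod_{v\in T}x_vw(u_v).$$

Expanding the product, $w$ has density $F_0$ and $\mathbb E[\tilde\Sigma\mid\mathcal F,w]=F_1/F_0$, where

$$F_0=\sum_T\mathbb E[L_T\mid\mathcal F]\,g_T,\qquad F_1=\sum_T\mathbb E[\tilde\Sigma L_T\mid\mathcal F]\,g_T.$$

We must therefore bound the uniform average of $F_1^2/F_0$.

Distinct vertices use distinct key entries, so $g_T$ is multilinear of degree $|T|$. Its squared norm is at most the probability that two independent draws from $R$ place $T$ on the same set of entries. Property 2 of Lemma 3 gives

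$$\|g_T\|_2^2\le|T|!\,K^{-|T|}.\tag{5}$$

Call $T$ *even* if it meets every component in an even number of vertices. Put $\zeta=\kappa nH^2$. A free component has at most $\kappa H$ vertices, so at most $\zeta/2$ pairs of free vertices share a component. Hence there are at most $(\zeta/2)^i/i!$ even sets of size $2i$. We also use $\sqrt{(2i)!}\le2^ii!$.

*The denominator.* By (F1), only even sets contribute to $F_0$. The hypercontractive inequality states that $\|g\|_t\le(t-1)^{j/2}\|g\|_2$ for $t\ge2$ and any polynomial $g$ of degree $j$ in uniform signs (O'Donnell, 2014, Theorem 9.21). With $t=K/(5\zeta)\ge2$, it combines with (5) to give

$$\|F_0-1\|_t\le\sum_{i\ge1}(\zeta t/K)^i=\tfrac14.$$

So $\{F_0<1/2\}$ has uniform measure at most $2^{-t}$. Since $|F_1/F_0|\le2nH$, this set contributes at most $2n^2H^22^{-t}$. Its complement contributes at most $2\|F_1\|_2^2$.

*The numerator.* Write $\tilde\Sigma$ as the sum over active steps of $\tilde\sigma=\sigma-\mathbb E[\sigma\mid\mathcal F]$. We have $|\tilde\sigma|\le2$, and $\tilde\sigma=0$ for a step with no free end.

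Consider a step with $j\in\{1,2\}$ free ends. We claim that $\mathbb E[\tilde\sigma L_T\mid\mathcal F]$ vanishes unless $T$ is the disjoint union of an even set and $j$ vertices, one from the component of each free end.

- For spread noise, both ends lie in one component. The variable $\tilde\sigma$ is centred, depends only on that component, and is unchanged when it is negated. By (F1), $T$ must be even and must meet that component.
- For the single break, the ends lie in different components, and negating the component of a free end negates $\sigma$. So $T$ must be odd on each such component and even on all others.

This proves the claim. By (5), the step contributes to $\|F_1\|_2$ at most

$$2(\kappa H)^j\sum_{i\ge0}\frac{(\zeta/2)^i}{i!}\cdot\frac{2^{i+1}(i+1)!}{K^{i+j/2}}\le5\Big(\frac{\kappa H}{\sqrt K}\Big)^j,$$

where we used $\zeta/K\le1/10$. There are at most $nH$ active steps, so

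$$\|F_1\|_2\le\frac{5n_1\kappa H}{\sqrt K}+\frac{5\kappa^2nH^3}K.$$

Squaring completes the proof. ∎

## Appendix B. Proof of Theorem 1

Let $k$ attain the minimum in (1).

**Case $k=1$.** In the single-break family, the data of all machines have KL divergence at most $mnp\theta^2$ between $\theta$ and $0$. Taking $\theta^2=1/(2mnp)$ in the two-point bound gives risk at least $1/(128mnp)$. This holds even for centralised estimators.

For $k\ge2$ we have $N\ge1/H$, so $mN\ge n\sqrt m$. By Lemma 1, it suffices to show $I=O_\delta(N)$ for one of the two families. Fix an encoder and take

$$K=S^{1-\delta/2},\qquad\kappa=\lceil5/\delta\rceil.$$

Assumption 3 gives $K\ge S^{\delta/2}nH^4$, $\eta\le3S^{-\delta}H^{-3}$ and $\Lambda\ge S^{\delta/4}$. Thus (3) holds. The three terms of err are at most

$$\frac{100\kappa^4}{S^{\delta}H^2},\qquad2S^2\,2^{-S^{\delta/2}/(5\kappa)},\qquad\frac{(3\kappa)^\kappa}{S^2}.$$

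Together with (4), this gives

$$\mathrm{err}=O_\delta(1/H),\qquad\mathbb E|O|\le4\beta/\delta.\tag{6}$$

**Case $2\le k\le H/4$.** Use spread noise. Both ends of an active step lie in the same component, so $n_1=0$.

Consider a non-grounded component with no cycle. Its runs, joined by its relative signs, form a tree. Each run starts with an independent uniform label. Therefore the relative signs are uniform whatever the values of $\xi$ on the links. By (F2), given $(G,R)$, the variables $\xi$ in all such components remain independent with their prior law.

Let $\mathcal F'$ extend $\mathcal F$ by the labels in components containing a cycle. Then $\mathbb E[\Sigma\mid\mathcal F']$ is the sum of two terms:

- the sum of $\sigma$ over grounded or cyclic components, which has independent centred summands given $\Gamma$;
- the sum of $\sigma$ over the other opened components, which has independent centred summands given $(G,R)$.

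By Jensen's inequality,

$$\mathbb E\big[1_{\mathcal E}\mathbb E[\Sigma\mid\mathcal F]^2\big]\le\frac2D\,\mathbb E\big[1_{\mathcal E}\cdot\#\{\text{active steps in grounded, cyclic or opened components}\}\big].$$

We count the three kinds separately.

*Grounded.* If step $h$ of episode $e$ is active and grounded, then $(e,h)$ is connected to level $0$ or $(e,h-1)$ is connected to level $H$. Since $k\le h\le H-k+1$, Lemma 2(a) bounds the expected count by $4nDp^k$.

*Cyclic.* On $\mathcal E$ a component has at most $\kappa H$ links. Lemma 2(b) bounds the expected count by $2\kappa H\eta^2$.

*Opened.* On $\mathcal E$ there are at most $\kappa|O|$ opened runs. In each run, every link except the last $k-1$ begins a sequence of $k$ on-policy steps. The expected number of such sequences in the whole log is at most $nHp^k$. So the expected count is at most $(k-1)\kappa\,\mathbb E|O|+nHp^k$.

Using $D\ge H/2$, (6) and Lemma 4,

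$$I=O_\delta\Big(np^k+\frac{(k-1)\beta}H+\frac1H\Big)=O_\delta(N).$$

**Case $k\ge2$ and $k>H/4$.** Here $N\ge np^H+\beta/8$. Use the single break. No link crosses step $b$, so each component lies on one side of it. On $\mathcal E$, at most $\kappa$ active steps have an end in any given component.

By (F1), a step with a free end has $\mathbb E[\sigma\mid\mathcal F]=0$. Hence $\mathbb E[\Sigma\mid\mathcal F]=\Sigma_g+\Sigma_o$. The sum $\Sigma_g$ runs over active steps with two grounded ends. The sum $\Sigma_o$ runs over the remaining active steps with no free end, and we let $n_o$ be their number. On $\mathcal E$ we have $n_o\le\kappa|O|$.

The flag at step $b$, the graph before step $b$ and the graph after it are independent. Given $\Gamma$, the summands of $\Sigma_g$ are independent uniform signs. Lemma 2(a) therefore gives

$$\mathbb E\Sigma_g^2\le np\cdot\frac{p^{b-1}}{1-\eta}\cdot\frac{p^{H-b}}{1-\eta}.$$

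Now condition on $(G,R)$, which fixes $\Sigma_g$. Each summand of $\Sigma_o$ changes sign when an opened component containing one of its ends is negated. It is thus centred, and on $\mathcal E$ it is correlated with at most $\kappa$ summands, including itself. Hence, for any $\kappa$ and $K$ satisfying (3),

$$\mathbb E\big[1_{\mathcal E}\mathbb E[\Sigma\mid\mathcal F]^2\big]\le\frac{np^H}{(1-\eta)^2}+\kappa\,\mathbb E[1_{\mathcal E}n_o].\tag{7}$$

It remains to bound $n_1$. Let $n_-$ and $n_+$ count the active steps whose earlier and later end, respectively, is grounded. Since $H-b+1\ge b$, Lemma 2(a) gives

$$\mathbb En_\pm\le2np^b,\qquad\mathbb E[1_{\mathcal E}n_\pm^2]\le\kappa n+4n^2p^{2b}.\tag{8}$$

In the second bound, $\kappa n$ covers pairs of ends in the same component, and the other term covers pairs in different components.

On $\mathcal E$ we have $n_1\le n_-+n_++\min\{n,\kappa|O|\}$. Since $2b\ge H$,

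$$\mathbb E[1_{\mathcal E}n_1^2]\le3n\big(2\kappa+8np^H+\kappa\,\mathbb E|O|\big).$$

Insert this, (6) and (7) into Lemma 4, and use $nH^2\le K$ and $\beta\ge1$. We obtain $I=O_\delta(np^H+\beta)=O_\delta(N)$. ∎

## Appendix C. Proof of Theorem 2

**Lemma 5.** *Let $A=mn\rho$ and $\tau=256\ln A/A$. If $A\ge3$ and $m\ge128\ln A$, then Algorithm 2 satisfies*

$$W\le\frac{40}A+4H^4S^2\tau^2.$$

*Proof.* Write $d_j=d^\pi_{t_j}$. Only states with $d_j(s)>0$ affect the output, so we consider only these.

*An auxiliary estimator.* Let $a_j(s)=\max\{2,\lceil Ad_{j-1}(s)/8\rceil\}$. If the server has fewer than $a_j(s)$ records for block $j$ starting at $s$, top them up to $a_j(s)$ with fresh draws of $(y,s')$ from the true law under $\pi$. The empirical laws of the resulting records define a Markov chain. Let $\tilde d_j$ be its marginals and $\tilde J$ its expected total reward.

Selection of records depends only on the marks. Given all flags, all marks and everything in blocks before $j$, the records of block $j$ are therefore independent with the correct laws, and their numbers are fixed.

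Let $F$ be either $\sum_jy_j$ or an indicator $1\{s_{t_j}=x\}$. Under $\pi$, its Doob decomposition is $F-\mathbb E_\pi F=\sum_i\Delta_i$, where $\Delta_i$ depends only on $(s_{t_{i-1}},y_i,s_{t_i})$. Its mean $\tilde F$ under the empirical chain satisfies

$$\tilde F-\mathbb E_\pi F=\sum_i\sum_s\tilde d_{i-1}(s)\,\bar\Delta_i(s),$$

where $\bar\Delta_i(s)$ averages $\Delta_i$ over the records from $s$. This is a martingale in $i$. So $\tilde F$ is unbiased, and

$$\operatorname{Var}\tilde F\le\phi\operatorname{Var}_\pi F,\qquad\phi=\max_{i,s}\frac{\mathbb E\,\tilde d_{i-1}(s)^2}{a_i(s)\,d_{i-1}(s)}.$$

Applied to indicators, this gives $\mathbb E\,\tilde d_j(x)^2\le d_j(x)^2+\phi d_j(x)$. Hence $\phi\le8/A+\phi/2$, that is, $\phi\le16/A$. Assumption 1 gives $\operatorname{Var}_\pi(\sum_jy_j)\le\frac14+1$. Therefore $\mathbb E(\tilde J-J)^2\le20/A$.

*The effect of topping up.* The output $\hat J$ is the expected reward of the chain built from the real records, stopped where there are none. Couple the two chains until they reach a topped-up state. Both total rewards lie in $[0,H]$, so

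$$|\hat J-\tilde J|\le H\sum_{j,s}\tilde d_{j-1}(s)\,1\{(j,s)\text{ is topped up}\}.\tag{9}$$

We show that each summand has second moment at most $2\tau^2$. If $d_{j-1}(s)<\tau$, this follows from $\phi\le\tau$.

Suppose $d_{j-1}(s)\ge\tau$. A given block is marked with probability $\rho$, and a machine has at most $q/2$ other marks in expectation. By Markov's inequality, the block is sent with probability at least $\rho/2$. Because records are ordered by decreasing $j$, this event depends only on marks in blocks $j$ and later. It is thus independent of $s_{t_{j-1}}$.

Put $z=n\rho\,d^\mu_{t_{j-1}}(s)$. The number of records for $(j,s)$ from one machine has mean at least $z/2$ and second moment at most $z+z^2$. Assumption 2 gives $mz\ge Ad_{j-1}(s)/2\ge128\ln A$. Topping up requires a total count below $Ad_{j-1}(s)/8\le mz/4$.

For independent nonnegative variables, $\mathbb P(\sum Z_i\le\mathbb E\sum Z_i-t)\le\exp(-t^2/(2\sum\mathbb EZ_i^2))$ (Maurer, 2003). So topping up has probability at most

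$$\exp\Big(-\frac{mz}{32(1+z)}\Big)\le\exp\Big(-\frac{\min\{mz,m\}}{64}\Big)\le A^{-2}\le\tau^2.$$

Since $\tilde d_{j-1}(s)\le1$, the second moment bound follows. Minkowski's inequality in (9) now gives $\mathbb E(\hat J-\tilde J)^2\le2H^4S^2\tau^2$, which proves the lemma. ∎

We now choose the algorithm. If $np^H\ge\beta$, then $N\le2np^H$, and (2) proves the theorem.

Otherwise let $k^*$ be the least $k\ge1$ with $np^k\le k\beta/H$, and take $k=\max\{1,k^*-1\}$. We claim that

$$\min\{np^k,\,k\beta/H\}\ge N/3.$$

If $k^*=1$, the left side is $np\ge N$. If $k^*>1$, it is $k\beta/H$, while $N\le np^{k+1}+k\beta/H\le(2k+1)\beta/H$.

Since $q\ge\beta/6$ and $\ell\le2H/k$, we obtain $n\rho\ge N/72$. Thus $A\ge mN/72\ge S^3/72$. Also $m\ge A/S$ and $H^4S^2\le S^{3-\delta}$. For $S$ large in terms of $\delta$, Lemma 5 therefore applies and its second term is at most $1/A$. Hence $W\le41/A=O(1/(mN))$. ∎

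## Appendix D. Proof of Theorem 3

**Upper bounds.** For large $S$, Algorithm 1 fits the budget and gives (2).

For $\beta>1$ we may also run Algorithm 2 with $k=\lceil H/2\rceil$ and $q=1$. There are two blocks, and each has one fixed endpoint. A message therefore takes at most $4S+1\le S^\beta$ values. Here $A=m\min\{np^{\lceil H/2\rceil},1/4\}$, and Lemma 5 gives $W\le41/A$ for large $S$. The better of the two algorithms gives the upper bound in (b).

**Lower bounds.** Use the single break. Let $j=\lceil\beta\rceil$, and fix $\varepsilon\in(0,1)$ with $\beta<j(1-\varepsilon)$. Take $\kappa=1$ and $K=S^\varepsilon$.

As $S\to\infty$, condition (3) holds, $\eta\to0$ and $\mathrm{err}\to0$. Since $n_1\le n$, the middle term in Lemma 4 also tends to zero. By (4), $\mathbb P(|O|\ge j)\to0$. All these limits are uniform over encoders. As $n_o\le n$, Lemma 4 and (7) give

$$\mathbb E\big[\mathbb E[\Sigma\mid Y,w]^2\big]\le np^H+\mathbb E\big[n_o\,1_{\mathcal E}\,1\{|O|<j\}\big]+o(1).$$

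If $j=1$, the middle term is zero, so $I\le np^H+o(1)$.

If $j=2$, at most one component is opened on the indicated event, so $n_o\le1$. A step counted by $n_o$ has one end in that component, and its other end must be grounded. Thus $n_o\le\min\{1,n_-+n_+\}$, and (8) yields

$$I\le np^H+\min\{1,4np^{\lceil H/2\rceil}\}+o(1).$$

The second claim of Lemma 1 completes both parts. ∎

## Appendix E. Proof of Theorem 4

In the error bounds below, constants in $O(\cdot)$ may depend on $S,H,p$, but not on $m$ or the MDP. Round each reward $r_h$ to a bit $y_h$. Let $P_h(y,s'\mid s)$ be the resulting on-policy kernel, and put

$$Q_h(s,y,s')=d^\mu_{h-1}(s)\,P_h(y,s'\mid s).$$

**First group.** Divide $\lfloor m/2\rfloor$ machines evenly among the quadruples $(h,s,y,s')$. Each reports whether step $h$ of its first episode is on-policy and has outcome $(s,y,s')$. This bit has mean $pQ_h(s,y,s')$. Let $\bar Q$ be the observed frequencies divided by $p$.

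The server selects an MDP satisfying Assumptions 1 and 2 whose array $\hat Q$ minimises $\|\hat Q^{1/2}-\bar Q^{1/2}\|_2$ to within $1/m$, with roots taken entrywise. Hats refer to this MDP. Put $\epsilon=\|\hat Q^{1/2}-Q^{1/2}\|_2$, which is at most $\sqrt{2H}$.

A binomial proportion $\bar a$ from $t$ trials with mean $a$ satisfies $\mathbb E(\sqrt{\bar a}-\sqrt a)^4\le4/t^2$. To see this, bound the fourth power by $(\bar a-a)^4/a^2$ if $ta\ge1$, and by $(\bar a-a)^2$ otherwise. Hence $\mathbb E\epsilon^4=O(m^{-2})$.

The server broadcasts the value functions $\hat V_h\in[0,1]$ and the ratios $\hat\omega_h=\hat d_h^\pi/\hat d_h^\mu\in[0,2]$. Both are set to zero where $\hat d_h^\mu=0$. Let $\omega_h$ be the true ratios.

**Second group.** For each episode, a machine computes

$$Z=\hat V_0(s_0)+\frac1p\sum_hf_h\,\hat\omega_{h-1}(s_{h-1})\,\hat\Delta_h,\qquad\hat\Delta_h=y_h+\hat V_h(s_h)-\hat V_{h-1}(s_{h-1}).$$

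It sends the average of $Z$ over its episodes, randomly quantised without bias to a multiple of $1/n$. Since $|Z|\le1+4H/p$, this takes at most a universal constant times $\log(nH/p)$ bits. The server averages these messages. We analyse the result conditionally on the first group.

**Bias.** Let $\psi_h(s)=\mathbb E[\hat\Delta_h\mid s_{h-1}=s,f_h=1]$. Telescoping under $\pi$ gives $J=\hat V_0(s_0)+\sum_h\mathbb E_\mu[\omega_{h-1}\psi_h]$. Therefore

$$\mathbb EZ-J=\sum_h\mathbb E_\mu\big[(\hat\omega_{h-1}-\omega_{h-1})\psi_h\big].\tag{10}$$

Let $\epsilon_h(s)=\|\hat Q_h(s,\cdot)^{1/2}-Q_h(s,\cdot)^{1/2}\|_2$. The triangle inequality and $\|P-P'\|_1\le2\|\sqrt P-\sqrt{P'}\|_2$ give

$$\sqrt{d^\mu_{h-1}(s)}\;\big\|\hat P_h(\cdot\mid s)-P_h(\cdot\mid s)\big\|_1\le4\epsilon_h(s).\tag{11}$$

If $\hat d^\mu_{h-1}(s)>0$, then $\hat\Delta_h$ is centred under $\hat P_h(\cdot\mid s)$. If $\hat d^\mu_{h-1}(s)=0$, then $d^\mu_{h-1}(s)=\epsilon_h(s)^2$. Since $|\hat\Delta_h|\le2$, both cases give $d^\mu_{h-1}(s)\psi_h(s)^2\le64\epsilon_h(s)^2$. Thus $\mathbb E_\mu\psi_h^2=O(\epsilon^2)$.

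Taking marginals of $Q$ gives $\|\hat d_h^\mu-d_h^\mu\|_1=O(\epsilon)$. Summing the one-step errors (11) under $\pi$, with Assumption 2, gives $\|\hat d_h^\pi-d_h^\pi\|_1=O(\epsilon)$. Hence

$$\mathbb E_\mu(\hat\omega_h-\omega_h)^2\le2\|\hat\omega_hd^\mu_h-d^\pi_h\|_1=O(\epsilon).$$

By (10) and Cauchy–Schwarz, the squared bias is $O(\epsilon^3)$. Its expectation is $O(m^{-3/2})$.

**Variance.** Replacing $\hat\Delta_h$ by $\hat\Delta_h-\psi_h(s_{h-1})$ changes $Z$ by $O(\epsilon)$ in $L^2$ and turns the sum into a martingale. Therefore

$$\operatorname{Var}Z\le\frac1p\sum_h\mathbb E_{Q_h}\big[\hat\omega_{h-1}^2\hat\Delta_h^2\big]+O(\epsilon)=\frac1p\sum_h\mathbb E_{\hat Q_h}\big[\hat\omega_{h-1}^2\hat\Delta_h^2\big]+O(\epsilon).$$

Since $\hat\omega\le2$, the last sum is at most twice the variance of $\sum_hy_h$ under $\pi$ in the selected MDP. That variance is at most $5/4$. Quantisation adds variance at most $1/(4n^2)$ to each message. Altogether,

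$$W\le\frac2m\Big(\frac5{2np}+\frac1{4n^2}\Big)+O(m^{-3/2})\le\frac6{mnp}+O(m^{-3/2}).\qquad∎$$
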